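\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{Sharp availability bounds for funnel control of linear systems under output measurement losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for how long the output must be available between measurement losses of length at most $\Delta$, if one initial funnel width is to serve the whole norm-bounded class of linear minimum phase systems studied by Berger and Lanza. For causal controllers which apply zero input during losses and must respect arbitrarily steep and narrow exponential funnels, we find the exact threshold $\delta^*(\Delta)=\lambda\Delta/\mu+O(1)$. Here $\mu$ is the decay rate of the internal dynamics and $\lambda$ solves an explicit equation. The controller of Berger and Lanza works everywhere above this threshold. We then allow any funnel which demands accuracy $1/2$ for a constant unit reference before the next loss can begin. Even with knowledge of the system and its state, no deterministic zero-input controller lowers the threshold by more than $\mu^{-1}\ln(1+\Delta)+O(1)$. Arbitrary inputs during losses gain at most a further $\mu^{-1}\ln(1/\ve)$, provided that the input gain may drop unnoticed by a fraction $\ve$ in each loss. Below these bounds, the required width grows exponentially with the order of the internal dynamics.
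\end{abstract}

\noindent\emph{Keywords:} linear systems, funnel control, measurement losses, minimum phase, fundamental limitations

\section{Introduction}

We study how much measurement time is needed for tracking with prescribed performance when the output signal is repeatedly lost. Berger and Lanza~\cite{BL} consider linear minimum phase systems of known relative degree, for whose coefficients only norm bounds are given. Losses last at most $\Delta$ and are separated by windows of length at least $\delta$. Their controller switches the input off during a loss and afterwards restarts with a wide funnel, which is the same each time and for all systems in the class. They prove feasibility for small $\Delta$ and large $\delta$, and they leave better bounds as an open problem. They also suggest using model knowledge to choose a non-zero input during losses. We determine how far these two improvements can go.

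Dropouts have been studied extensively for networked control systems, see e.g.~\cite{Sch} for a comparison of zeroing and holding the input. Sufficient conditions which balance a closed-loop decay rate against an open-loop growth rate are familiar from control under denial-of-service~\cite{DPT}. They are not necessary for stabilisation: with an exact model and state measurements, a predictor tolerates any bounded gap between transmissions~\cite{FT}. Replacing a fast phase by a jump, which is the intuition behind our threshold, is standard for singularly perturbed hybrid systems~\cite{BMGD,HCDMS}. Impossibility theorems which cover all feedback laws were proved by Xie and Guo~\cite{XG}, see also~\cite{Guo} for sampled data. There the obstruction is an unknown nonlinearity. In our lower bounds the system is linear and may be known to the controller.

Funnel control was introduced in~\cite{IRS} and is surveyed in~\cite{Survey}. The feedback used in~\cite{BL} comes from~\cite{BIR}. Later work treats sampled and event-triggered measurements~\cite{Lanza,SB}, and the time for which a position bound survives a complete loss of actuation~\cite{DGB}. We know of no published improvement of the bounds on $(\Delta,\delta)$ in~\cite{BL}, and of no necessary condition.

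Our first result, Theorem~\ref{thm:exact}, replaces the five inequalities on $(\Delta,\delta)$ in~\cite{BL} by the single condition $\delta>\delta^*(\Delta)$. It is sufficient for the controller of~\cite{BL} with a steep funnel. It is necessary for every zero-input controller, if one initial width has to work for the whole class and for arbitrarily steep and narrow funnels.

A steep funnel leaves the controller little freedom. With a more generous one, a controller could use the beginning of each window to empty the internal dynamics. Indeed, a known controllable system can be steered to an equilibrium within any window, however short. Our main result, Theorem~\ref{thm:universal}, shows that with a width which is uniform over the class this lowers the threshold by at most $\mu^{-1}\ln(1+\Delta)+O(1)$. Non-zero inputs during losses gain at most $\mu^{-1}\ln(1/\ve)$ more, if their effect is uncertain by a fraction $\ve$.

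The idea is to build a weak echo into the internal dynamics, which returns the output after a delay slightly longer than $\delta$. The controller cannot change what was emitted before the measurement came back. On the other hand, it must keep the unstable mode small at every instant at which a new loss may begin. Through the echo this bounds a filtered output at all times, including the losses, where the unstable mode grows too fast for that bound. The system depends on the width to be defeated, so all our lower bounds are worst-case statements about the class. Section~\ref{sec:example} evaluates the threshold for the example of~\cite{BL}.

\paragraph{Nomenclature.}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm; $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the norms of $\mathcal L^1$ and $\mathcal L^\infty$; $\mathcal W^{r,\infty}$ is the space of functions on $[0,\infty)$ with essentially bounded weak derivatives of orders $0,\dots,r$; $\partial=\mathrm d/\mathrm dt$; $f*g$ is the convolution, where functions on $[0,\infty)$ are extended by zero; inequalities between vectors are meant componentwise.

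\section{Problem formulation and system class}

\subsection{System class}

As in~\cite{BL} we work with the Byrnes--Isidori form
\begin{equation}\label{eq:sys}
\begin{aligned}
y^{(r)}(t)&=\sum_{i=1}^r R_i\,y^{(i-1)}(t)+S\eta(t)+\Gamma u(t),\\
\dot\eta(t)&=Q\eta(t)+Py(t),
\end{aligned}
\end{equation}
with $y(t),u(t)\in\R^m$. Fix $m,r\in\mathbb N$, $M\ge1$, $\mu,s,p>0$ and $\bar\rho\ge0$, and set $\kappa:=spM$.

\begin{Definition}
A system~\eqref{eq:sys} belongs to the class $\Sigma$ if $\Gamma+\Gamma^\top$ is positive definite and
\begin{equation}\label{eq:class}
\|\ee^{Qt}\|\le M\ee^{-\mu t}\ \ (t\ge0),\qquad \|S\|\le s,\qquad \|P\|\le p,\qquad \sum_{i=1}^r\|R_i\|\le\bar\rho .
\end{equation}
\end{Definition}

This is the class of~\cite[Def.~1]{BL}.\footnote{There $\bar\rho$ is expressed through a parameter $\beta$. We read the relation as $\beta=1+\bar\rho+spM/\mu$, as it is used in the proof of~\cite[Lem.~1]{BL}. In the displayed Assumption~4 of that paper the summand $1$ has the opposite sign.} The number $\dim\eta$ of internal states is finite but not restricted. We say that the initial value and the reference $y_{\rm ref}\in\mathcal W^{r,\infty}$ are \emph{bounded by $D$} if
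\[
\|\eta(0)\|\le D,\qquad \|y^{(i)}(0)\|\le D\ \ (0\le i<r),\qquad \|y_{\rm ref}^{(i)}\|_\infty\le D\ \ (0\le i\le r).
\]
The lower bounds use only the following data, which are bounded by $1$:
\begin{equation}\label{eq:data}
y_{\rm ref}\equiv y(0)=(1,0,\dots,0)^\top,\qquad y^{(i)}(0)=0\ \ (1\le i<r),\qquad \eta(0)=0 .
\end{equation}

\subsection{Control objective}

Let $\Delta,\delta>0$. Consider a finite or infinite sequence $0=t_0^+<t_1^-<t_1^+<t_2^-<\dots$ with
\[
t_k^+-t_k^-\le\Delta,\qquad t_k^--t_{k-1}^+\ge\delta\qquad(k\ge1).
\]
Set $a(t)=0$ on the \emph{losses} $(t_k^-,t_k^+]$ and $a(t)=1$ on the remaining intervals, the \emph{windows}. Such an availability function $a$ is called \emph{admissible}. For $t$ in a window, let $\tau(t)$ be the left endpoint of that window. We call $t$ \emph{settled} if $a(t)=1$ and $t-\tau(t)\ge\delta$. These are the instants at which a new loss may begin.

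With $e:=y-y_{\rm ref}$ and a non-increasing funnel boundary $\psi$, the objective of~\cite{BL} is
\begin{equation}\label{eq:F}\tag{F}
\|e(t)\|<\psi\big(t-\tau(t)\big)\quad\text{whenever }a(t)=1 .
\end{equation}
We also consider a weaker objective, which has the width $w$ as its only parameter:
\begin{equation}\label{eq:W}\tag{W}
\|e(t)\|\le w\ \text{ whenever }a(t)=1,\qquad \|e(t)\|\le\tfrac12\ \text{ whenever $t$ is settled}.
\end{equation}
It follows from~\eqref{eq:F} for every funnel with $\psi(0)\le w$ and $\psi(\delta)\le\frac12$.

\subsection{Scenarios and strategies}

The next definition describes the controllers to which the lower bounds apply.

\begin{Definition}
Let $\ve\in[0,1]$. An \emph{$\ve$-scenario} consists of an admissible $a$ and a factor $\gamma_k\in\{1,1-\ve\}$ for each loss. During the $k$-th loss, $\Gamma$ in~\eqref{eq:sys} is replaced by $\gamma_k\Gamma$.

Given a system, an initial value and a reference, a \emph{strategy} assigns a locally integrable input to each $\ve$-scenario, subject to the following causality condition. If two scenarios have the same $a|_{[0,t]}$, and the same $\gamma_k$ for all $k$ with $t_k^+<t$, then their inputs agree almost everywhere on $[0,t]$. A \emph{zero-input strategy} is a strategy for $\ve=0$ whose inputs vanish on all losses.
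\end{Definition}

This covers every deterministic causal controller with a well-defined closed loop. The controller may know all matrices in~\eqref{eq:sys}, measure the full state in every window and have unlimited memory. It does not know the future of $a$, nor the factor of a loss which is still in progress. For $\ve=0$ the system~\eqref{eq:sys} is unchanged.

\section{Controller design}

\subsection{The critical time of availability}

Let $\mathcal R:=\{\rho\in[0,\infty)^r\mid \rho_1+\dots+\rho_r\le\bar\rho\}$. For $\rho\in\mathcal R$ let $A_\rho$ be the matrix of the comparison system
\begin{equation}\label{eq:comp}
\dot v_i=v_{i+1}\ \ (1\le i<r),\qquad \dot v_r=\sum_{i=1}^r\rho_iv_i+\kappa v_{r+1},\qquad \dot v_{r+1}=v_1-\mu v_{r+1}.
\end{equation}
It is irreducible and its off-diagonal entries are non-negative. Hence all entries of $\ee^{A_\rho\sigma}$ are positive for $\sigma>0$. Define
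\begin{equation}\label{eq:G}
G(\Delta):=\max_{\rho\in\mathcal R,\ 0\le\sigma\le\Delta}\big(\ee^{A_\rho\sigma}\big)_{r+1,r+1},
\qquad
\boxed{\ \delta^*(\Delta):=\frac1\mu\ln G(\Delta)\ }
\end{equation}
and let $K$ be the largest row sum of the same matrices $\ee^{A_\rho\sigma}$. We write $G=G(\Delta)$ and note that $G,K\ge1$. Finally, let $\lambda>0$ solve
\begin{equation}\label{eq:lambda}
(\lambda+\mu)\big(\lambda^r-\bar\rho\max\{1,\lambda^{r-1}\}\big)=\kappa .
\end{equation}
The solution is unique, since the left-hand side is strictly increasing where it is positive. By Lemma~\ref{lem:G} in the appendix, $\delta^*(\Delta)=0$ for small $\Delta$, and there is a constant $C_0$, independent of $\Delta$, with
\begin{equation}\label{eq:asym}
\lambda\Delta-C_0\le\mu\,\delta^*(\Delta)\le\lambda\Delta .
\end{equation}

\begin{Remark}
For $r=1$ let $\lambda_-<-\mu$ be the second root of $(x+\mu)(x-\bar\rho)=\kappa$. The entry in~\eqref{eq:G} is non-decreasing in $\rho_1$ and convex in $\sigma$, which gives
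\[
G(\Delta)=\max\left\{1,\ \frac{(\lambda+\mu)\ee^{\lambda_-\Delta}-(\lambda_-+\mu)\ee^{\lambda\Delta}}{\lambda-\lambda_-}\right\}.
\]
\end{Remark}

\subsection{Choice of funnel boundary}\label{sec:funnel}

We use exponential funnels
\begin{equation}\label{eq:psi}
\psi(t)=w\ee^{-bt}+c,\qquad w,b,c>0 .
\end{equation}
As in~\cite{BL}, the initial width is fixed first and the shape afterwards. Let $D>0$ and $\delta>\delta^*(\Delta)$, so that $G\ee^{-\mu\delta}<1$.

\medskip\noindent\emph{Step 1.} Set
\[
D_1:=1+\frac{1+D}{\mu},\qquad z^*:=\max\left\{\frac Dp,\ \frac{GD_1+K(D+1)}{1-G\ee^{-\mu\delta}}\right\}.
\]

\noindent\emph{Step 2.} Choose $w\ge2^{r+1}(Kz^*+D)$.

\medskip\noindent\emph{Step 3.} With $\chi_0:=1$ and $\chi_i:=1+16(1+b)^3\chi_{i-1}^3$, choose $b$ and $c$ such that
\begin{equation}\label{eq:bc}
b\ge w,\qquad \chi_{r-1}\,\psi(\delta)\le1 .
\end{equation}
Since $\chi_{r-1}$ is a polynomial in $b$, this holds for every sufficiently large $b$ and then for every sufficiently small $c$.

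\subsection{Feedback law}

The controller is the one of~\cite{BL}. With $\alpha(x):=1/(1-x)$ and $\varphi(t):=1/\psi(t-\tau(t))$ it reads
\begin{equation}\label{eq:ctrl}
\boxed{\
\begin{aligned}
&\text{in windows:}&& e_1=\varphi e,\qquad e_{i+1}=\varphi e^{(i)}+\alpha(\|e_i\|^2)e_i\ \ (1\le i<r),\\
&&& u=-\alpha(\|e_r\|^2)e_r,\\
&\text{in losses:}&& u=0 .
\end{aligned}\ }
\end{equation}
Solutions are understood in the sense of Carath\'eodory, with $\|e_i\|<1$ in the windows.

\section{Main results}

We begin with the exact threshold.

\begin{Theorem}\label{thm:exact}
Let $\Delta,\delta>0$.
\begin{enumerate}
\item[(i)] Let $\delta>\delta^*(\Delta)$ and $D>0$, and choose $\psi$ as in Section~\ref{sec:funnel}. For every system in $\Sigma$, all data bounded by $D$ and every admissible $a$, the closed loop~\eqref{eq:sys},~\eqref{eq:ctrl} has a unique global solution. It satisfies~\eqref{eq:F}, the signals $u$ and $\eta$ are bounded, and $y\in\mathcal W^{r,\infty}$.
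\item[(ii)] Let $\delta\le\delta^*(\Delta)$. For every $w>0$ there are a system in $\Sigma$ with four internal states and numbers $b_0,c_0>0$ with the following property. If $\psi$ is given by~\eqref{eq:psi} with $b\ge b_0$ and $c\le c_0$, then no zero-input strategy achieves~\eqref{eq:F} for the data~\eqref{eq:data} and all admissible $a$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The conditions of~\cite{BL} imply $\Delta<1/(2\mu M)$ and $\delta>\mu^{-1}\ln(4M^2)$. Neither restriction is needed. By~\eqref{eq:asym} any $\Delta$ is allowed if $\mu\delta>\lambda\Delta$, and for small $\Delta$ any $\delta>0$ is allowed.
\end{Remark}

The next theorem places no restriction on the shape of the funnel beyond~\eqref{eq:W}, and none on the input during losses.

\begin{Theorem}\label{thm:universal}
There is a constant $C>0$, depending only on $r,\bar\rho,\kappa,\mu$, with the following property. Let $\ve\in(0,1]$ and $\Delta,\delta>0$ satisfy
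\begin{equation}\label{eq:short}
\mu\delta\le\lambda\Delta-\ln\frac{1+\Delta}{\ve}-C .
\end{equation}
Then for every $w\ge1$ there is a system in $\Sigma$ with at most $C\Delta\ln(2w/\ve)$ internal states for which, given the data~\eqref{eq:data}, no strategy achieves~\eqref{eq:W} in all $\ve$-scenarios.
\end{Theorem}

A zero-input strategy can be regarded as a strategy for $\ve=1$ which ignores the factors $\gamma_k$, and these do not affect its trajectories. Together with~\eqref{eq:asym}, this gives a statement about the time-invariant setting of~\cite{BL}.

\begin{Corollary}\label{cor:zero}
Let $0<\delta\le\delta^*(\Delta)-\mu^{-1}\big(\ln(1+\Delta)+C\big)$ and $w\ge1$. Then there is a system in $\Sigma$ with at most $C\Delta\ln(2w)$ internal states for which no zero-input strategy achieves~\eqref{eq:W} for the data~\eqref{eq:data} and all admissible $a$.
\end{Corollary}

For $\delta>\delta^*(\Delta)$, one model-free controller with one width serves systems of every order. In the range of Corollary~\ref{cor:zero}, a width $w\ge1$ which serves all systems with at most $n$ internal states must exceed $\frac12\exp\big(n/(C\Delta)\big)$, even if a separate zero-input controller is designed for each system.

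The dependence on $\ve$ in~\eqref{eq:short} is the correct one. It is attained by a model-based prediction in the spirit of~\cite{FT}.

\begin{Proposition}\label{prop:model}
Let $\ve\in[0,1]$, $G_\ve:=1-\ve+\ve G$ and $\mu\delta>\ln G_\ve$. Choose $\psi$ as in Section~\ref{sec:funnel} with $G_\ve$ in place of $G$. Suppose that the system and $\eta(t_k^-)$ are known, and replace $u=0$ in~\eqref{eq:ctrl} by
\[
u(t)=-\Gamma^{-1}S\ee^{Q(t-t_k^-)}\eta(t_k^-),\qquad t\in(t_k^-,t_k^+].
\]
Then the conclusions of Theorem~\ref{thm:exact}\,(i) hold in every $\ve$-scenario.
\end{Proposition}

\begin{Remark}
If $\ve\ee^{\lambda\Delta}\ge1$, then $\ln G_\ve\le\lambda\Delta-\ln(1/\ve)+\ln2$. So Proposition~\ref{prop:model} and Theorem~\ref{thm:universal} locate the critical value of $\mu\delta$ up to $\ln(1+\Delta)+O(1)$, uniformly in such $\ve$. For $\ve=0$ the proposition allows every $\delta>0$. Hence Theorem~\ref{thm:universal} would be false without the uncertainty in the input gain.
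\end{Remark}

The proofs are given in the appendix.

\section{Example}\label{sec:example}

We take the class parameters of the mass-on-car system in~\cite[Sec.~5]{BL}:
\[
r=2,\quad \bar\rho=\tfrac89,\quad s=\tfrac49\sqrt{10},\quad p=2\sqrt2,\quad M=2.2477,\quad \mu=0.3305 .
\]
The durations certified there are $\Delta=0.0501$ and $\delta=18.8$, in seconds.

We have $\kappa<8.94$, and~\eqref{eq:lambda} gives $\lambda<2.34$. By~\eqref{eq:asym}, windows of length $\delta=18.8$ therefore allow losses of length $\Delta=2.65$, which is more than fifty times as long.

Moreover, $\delta^*(0.38)=0$. To see this, let $v$ solve~\eqref{eq:comp} with $v(0)=(0,0,1)^\top$. Then $\dot v_3(0)<0$. Suppose that $v_3$ first returns to $1$ at a time $\sigma\le0.38$. Since $v_2$ is non-decreasing, we have $v_1\le v_2$ and thus $\dot v_2\le\bar\rho v_2+\kappa$ on $[0,\sigma]$. Integrating three times yields the contradiction
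\[
v_3(\sigma)\le\ee^{-\mu\sigma}+\tfrac16\kappa\sigma^3\ee^{\bar\rho\sigma}\le1-0.309\,\sigma+0.302\,\sigma<1 .
\]
So losses seven times as long as in~\cite{BL} may be separated by arbitrarily short windows. The price is a much steeper funnel than the one simulated there. An individual member of the class may tolerate more than the class as a whole.

\section{Conclusion}

We determined the exact time of availability $\delta^*(\Delta)$ needed by zero-input funnel control with steep funnels and a uniform width on the class $\Sigma$. For long losses, its ratio to $\Delta$ tends to $\lambda/\mu$. As long as~\eqref{eq:W} is required with a uniform width, this ratio cannot be lowered by other funnels, by other deterministic zero-input controllers or by knowledge of the system. It cannot be lowered by non-zero inputs during losses either, once their gain has a fixed relative uncertainty.

We do not know whether some controller gains the term $\ln(1+\Delta)$ in~\eqref{eq:short}. We have also not optimised the constant $C$, so Theorem~\ref{thm:universal} is informative only for long losses.

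\appendix

\section{Technical lemmas}

Throughout, $\phi\ge0$ is a fixed smooth function on $\R$ with support in $[0,1]$ and integral $1$. Let $\rho^*\in\mathcal R$ have the entry $\bar\rho$ in position $r$ if $\lambda\ge1$, and in position $1$ otherwise. Then~\eqref{eq:lambda} becomes
\begin{equation}\label{eq:d}
(\lambda+\mu)\,d(\lambda)=\kappa,\qquad\text{where}\quad d(x):=x^r-\sum_{i=1}^r\rho_i^*x^{i-1}.
\end{equation}

\begin{Lemma}\label{lem:G}
The estimate~\eqref{eq:asym} holds, and $G(\Delta)=1$ for small $\Delta$.
\end{Lemma}

\begin{proof}
The positive vector $v=(1,\lambda,\dots,\lambda^{r-1},(\lambda+\mu)^{-1})^\top$ satisfies $A_\rho v\le\lambda v$ for all $\rho\in\mathcal R$, with equality for $\rho^*$. Thus $\ee^{A_\rho\sigma}v\le\ee^{\lambda\sigma}v$, and $G(\Delta)\le\ee^{\lambda\Delta}$. By the Perron--Frobenius theorem, $\ee^{-\lambda\sigma}\ee^{A_{\rho^*}\sigma}$ converges to a matrix with positive entries as $\sigma\to\infty$. Its last diagonal entry is continuous and positive on $[0,\infty)$, and so it is bounded away from zero. This proves~\eqref{eq:asym}.

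At $\sigma=0$ the entry in~\eqref{eq:G} has value $1$ and derivative $-\mu$. As $\mathcal R$ is compact, it decreases on an interval which does not depend on $\rho$.
\end{proof}

The second lemma describes one window. It is a version of~\cite[Thm.~1.9, Cor.~1.10]{BIR}, and we include the proof because we need the dependence on $b$.

\begin{Lemma}\label{lem:window}
Consider a system in $\Sigma$, a reference bounded by $D$, and the controller~\eqref{eq:psi},~\eqref{eq:ctrl} on a window with left endpoint $t^+$. Let $\|e^{(i)}(t^+)\|\le2^{-r-1}w$ for $0\le i<r$. Then there is a unique solution on the whole window, and
\[
\|e(t)\|<\psi(t-t^+),\qquad \|e^{(i)}(t)\|\le\chi_{r-1}\,\psi(t-t^+)\quad(0\le i<r).
\]
The input has a bound which depends only on the system, $\psi$, $D$ and a bound for $\|\eta(t^+)\|$.
\end{Lemma}

\begin{proof}
Put $\pi_0:=0$ and $\pi_i:=\alpha(\|e_i\|^2)e_i$, so that $\varphi e^{(i-1)}=e_i-\pi_{i-1}$. Note that $\|\pi_i\|$ is an increasing function of $\|e_i\|$, and that $\|\pi_i\|\le2\|e_i\|$ if $\|e_i\|\le\frac12$. Induction gives $\|e_i(t^+)\|\le(2^i-1)2^{-r-1}\le\frac12$, and so $\|\pi_i(t^+)\|\le1$.

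On the set where all $\|e_i\|<1$, the closed loop is locally Lipschitz in the state. Hence there is a unique maximal solution. We claim that along it
\begin{equation}\label{eq:pi}
\|\pi_i\|,\ \|\dot\pi_i\|\le\chi_i-1\qquad(0\le i<r).
\end{equation}
This is clear for $i=0$. For $1\le i<r$ we have
\[
\dot e_i=-\pi_i+f_i,\qquad f_i:=\frac{\dot\varphi}{\varphi}(e_i-\pi_{i-1})+e_{i+1}+\dot\pi_{i-1}.
\]
Since $0\le\dot\varphi/\varphi\le b$, the claim for $i-1$ gives $\|f_i\|\le\Lambda_i:=(1+b)\chi_{i-1}$. Therefore $e_i^\top\dot e_i\le\|e_i\|(\Lambda_i-\|\pi_i\|)$. As $\|\pi_i(t^+)\|\le\Lambda_i$, it follows that $\|\pi_i\|\le\Lambda_i$ and $\|\dot e_i\|\le2\Lambda_i$. The Jacobian of $x\mapsto\alpha(\|x\|^2)x$ has norm at most $2\alpha(\|x\|^2)^2$, and $\alpha(\|e_i\|^2)=1+\|e_i\|\|\pi_i\|\le2\Lambda_i$. So $\|\dot\pi_i\|\le16\Lambda_i^3=\chi_i-1$, which proves~\eqref{eq:pi}.

The bounds on $e^{(i)}$ follow. They bound $y,\dots,y^{(r-1)}$, and then $\eta$ by~\eqref{eq:class}. Finally, $\dot e_r=-\varphi\Gamma\pi_r+f_r$ with
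\[
f_r:=\frac{\dot\varphi}{\varphi}(e_r-\pi_{r-1})+\dot\pi_{r-1}+\varphi\Big(\sum_{i=1}^rR_iy^{(i-1)}+S\eta-y_{\rm ref}^{(r)}\Big).
\]
Since $\varphi\le1/c$, we have $\|f_r\|\le\Lambda_r$ for a constant $\Lambda_r$ with the dependence stated in the lemma. Choose $\gamma_*>0$ with $x^\top\Gamma x\ge\gamma_*\|x\|^2$. Then $e_r^\top\dot e_r\le\|e_r\|\big(\Lambda_r-\gamma_*\|\pi_r\|/\psi(0)\big)$, and so $\|u\|=\|\pi_r\|\le\max\{1,\Lambda_r\psi(0)/\gamma_*\}$. The state is bounded and all $\|e_i\|$ stay away from $1$. Thus the solution exists on the whole window.
\end{proof}

The last two lemmas provide the internal dynamics for the lower bounds.

\begin{Lemma}\label{lem:real}
Let $m=1$ and $V(t)=\ee^{-\mu t}\sum_{j=0}^Nc_j\cos(\omega_jt+\vartheta_j)$ with $c_j\ge0$ and $\sum_jc_j\le\kappa$. For every $\zeta>0$ there are $Q,P,S$ as in~\eqref{eq:class}, with $4(N+1)$ internal states, such that $\|S\ee^{Q\cdot}P-V\|_1\le\zeta$.
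\end{Lemma}

\begin{proof}
Let $J$ be block diagonal with the blocks $\left[\begin{smallmatrix}0&-\omega_j\\ \omega_j&0\end{smallmatrix}\right]$. Let $s_0$ and $p_0$ have the blocks $\sqrt{c_j/\kappa}\,(1,0)^\top$ and $\sqrt{c_j/\kappa}\,(\cos\vartheta_j,\sin\vartheta_j)^\top$. Then $\|s_0\|,\|p_0\|\le1$, the matrix $\ee^{Jt}$ is orthogonal, and $V(t)=\kappa\ee^{-\mu t}s_0^\top\ee^{Jt}p_0$.

Choose unit vectors $s_1,p_1\in\R^2$ with $p_1^\top s_1=1/M$. Then $\Pi:=Ms_1p_1^\top$ is a projection of norm $M$. For $\nu>0$ put
\[
Q:=-\mu I+\nu(\Pi-I)\otimes I+I\otimes J,\qquad P:=p\,(p_1\otimes p_0),\qquad S:=s\,(s_1\otimes s_0)^\top .
\]
The summands of $Q$ commute, so
\[
\ee^{Qt}=\ee^{-\mu t}\big((1-\ee^{-\nu t})\Pi+\ee^{-\nu t}I\big)\otimes\ee^{Jt}.
\]
This has norm at most $M\ee^{-\mu t}$, and $S\ee^{Qt}P=V(t)\big(1-(1-M^{-2})\ee^{-\nu t}\big)$. The $\mathcal L^1$-error is at most $\kappa/\nu$.
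\end{proof}

The following construction by repeated convolution is classical, cf.~\cite[Sec.~1.3]{Hor}.

\begin{Lemma}\label{lem:bump}
There is a constant $C_\phi>0$ with the following property. Let $L>0$, $H\ge L+2$, and let $l\ge1$ be an integer. Then there is a smooth $h_0\ge0$ with support in $[0,2]$ and integral $1$ such that the $H$-periodic function $h$ with $h(t)=h_0(t-L)$ on $[0,H]$ has a Fourier series $\sum_{j\in\mathbb Z}\hat h_j\ee^{\mathrm i\omega_jt}$, $\omega_j=2\pi j/H$, with
\[
\sum_j(1+|\omega_j|)|\hat h_j|\le C_\phi,\qquad \sum_{|j|>Hl}(1+|\omega_j|)|\hat h_j|\le C_\phi\ee^{-l}.
\]
\end{Lemma}

\begin{proof}
Let $h_0$ be the convolution of $\phi$ with $l$ copies of $l\,\mathbf 1_{[0,1/l]}$. With the Fourier transform $\hat\phi$ of $\phi$ we get $|\hat h_j|\le H^{-1}|\hat\phi(\omega_j)|\min\{1,2l/|\omega_j|\}^l$. For $|j|>Hl$ the last factor is at most $\pi^{-l}\le\ee^{-l}$. Choose $C_\phi$ with $(1+|\omega|)|\hat\phi(\omega)|\le C_\phi/(1+\omega^2)$ for all $\omega$, and use $H^{-1}\sum_j(1+\omega_j^2)^{-1}\le H^{-1}+\frac12\le1$.
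\end{proof}

We record two observations which are used in both lower bounds.

First, it suffices to treat $m=1$. For $m>1$ we add decoupled channels $y_j^{(r)}=u_j$ and look only at the first component.

Second, the \emph{truncation at $t$} of a scenario is obtained by setting $a=1$ on $(t,\infty)$ and keeping the factors of the remaining losses. It is again a scenario, and by causality it has the same trajectory on $[0,t]$. Since $e$ is continuous, a constant bound on $|e|$ which holds in the windows of all scenarios therefore holds at all times.

\section{Proof of Theorem~\ref{thm:exact} and Proposition~\ref{prop:model}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii).

\medskip\noindent\emph{Step 1.} We estimate the growth during a loss. Put
\[
z(t):=\ee^{-\mu t}\frac{\|\eta(0)\|}{p}+\int_0^t\ee^{-\mu(t-\sigma)}\|y(\sigma)\|\dd\sigma,\qquad X(t):=\max_{0\le i<r}\|y^{(i)}(t)\|.
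\]
Variation of constants from time $0$ gives
\begin{equation}\label{eq:eta}
\|\ee^{Q\sigma}\eta(t)\|\le pM\ee^{-\mu\sigma}z(t)\qquad(t,\sigma\ge0).
\end{equation}
In particular $\|S\eta\|\le\kappa z$. On a loss $(t^-,t^+]$, the vector $v=(\|y\|,\dots,\|y^{(r-1)}\|,z)^\top$ thus satisfies $\dot v\le A_\rho v$ almost everywhere, with $\rho_i=\|R_i\|$. Since $\ee^{A_\rho\sigma}$ has non-negative entries, $v(t)\le\ee^{A_\rho(t-t^-)}v(t^-)$. Therefore
\begin{equation}\label{eq:loss}
z(t)\le Gz(t^-)+KX(t^-),\qquad X(t)\le K\max\{z(t^-),X(t^-)\}\qquad(t^-\le t\le t^+).
\end{equation}

\noindent\emph{Step 2.} We show by induction that $z(t_k^+)\le z^*$ and $X(t_k^+)\le Kz^*$. Since $z^*\ge D+1$ and $z^*\ge D/p$, this holds for $k=0$.

Suppose it holds for $k$. By the choice of $w$, Lemma~\ref{lem:window} applies to the window which begins at $t_k^+$. By~\eqref{eq:bc} we have $w/b\le1$ and $c\le1$, so in this window
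\[
z(t)\le\ee^{-\mu(t-t_k^+)}z^*+\frac wb+\frac{c+D}{\mu}\le\ee^{-\mu(t-t_k^+)}z^*+D_1 .
\]
If another loss follows, then $z(t_{k+1}^-)\le\ee^{-\mu\delta}z^*+D_1$, and $X(t_{k+1}^-)\le D+1$ by~\eqref{eq:bc}. The definition of $z^*$ gives
\[
G\big(\ee^{-\mu\delta}z^*+D_1\big)+K(D+1)\le z^* .
\]
As $G,K\ge1$, it follows from~\eqref{eq:loss} that $z\le z^*$ and $X\le Kz^*$ throughout the loss. This completes the induction.

Thus the solution is global and satisfies~\eqref{eq:F}, and $z$, $X$ and $\eta$ are bounded. Since $\|\eta(t_k^+)\|\le pMz^*$, the input bound of Lemma~\ref{lem:window} is the same in all windows. Then $y^{(r)}$ is bounded by~\eqref{eq:sys}.

\medskip\noindent\emph{Step 3.} Let $\delta\le\delta^*(\Delta)$ and $m=1$. We construct the system. As $G\ge\ee^{\mu\delta}>1$, the maximum in~\eqref{eq:G} is attained at some $(\rho,\sigma^*)$ with $\sigma^*>0$. Write the last row of $\ee^{A_\rho\sigma^*}$ as $(\ell_1,\dots,\ell_r,G)$, where $\ell_i>0$.

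Take $\Gamma=1$ and $R_i=\rho_i$. Take $Q,P,S$ from Lemma~\ref{lem:real} with $V(t)=\kappa\ee^{-\mu t}$ and $\zeta=\ell_1/(8K\Delta(w+2))$. Put $\nu:=\ell_1/(8(w+2))$ and $\phi_\nu(t):=\phi(t/\nu)/\nu$. Choose $b_0>0$ and $c_0\in(0,1]$ such that $b\ge b_0$ and $c\le c_0$ imply
\begin{equation}\label{eq:b0}
\frac{Gw}{b}\le\frac{\ell_1}{8},\qquad \psi(\delta)\sum_{i=1}^r\ell_i\|\phi_\nu^{(i-1)}\|_1\le\frac{\ell_1}{2}.
\end{equation}

Suppose that a zero-input strategy achieves~\eqref{eq:F} for all admissible $a$. By truncation, $|y|\le w+2$ at all times. Now let
\[
z(t):=\int_0^t\ee^{-\mu(t-\sigma)}y(\sigma)\dd\sigma,\qquad Y:=\sum_{i=1}^r\ell_i\,y^{(i-1)}.
\]
Then $|z|\le(w+2)/\mu$ and $|S\eta-\kappa z|\le\zeta(w+2)$. During a loss, $(y,\dots,y^{(r-1)},z)$ solves~\eqref{eq:comp} with the additional term $S\eta-\kappa z$ in the $r$-th equation. For a loss $(t^-,t^-+\sigma^*]$ we obtain
\begin{equation}\label{eq:jump}
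z(t^-+\sigma^*)\ge Gz(t^-)+Y(t^-)-\ell_1/8 .
\end{equation}

\noindent\emph{Step 4.} We add losses one at a time. Consider an admissible $a$ whose last window begins at $t^+$, and suppose that $z(t^+)\ge0$. Since $y=1+e$, integration by parts and~\eqref{eq:b0} give
\[
(\phi_\nu*Y)(t^++\delta+\nu)=\ell_1+\sum_{i=1}^r\ell_i\big(\phi_\nu^{(i-1)}*e\big)(t^++\delta+\nu)\ge\ell_1/2 .
\]
So there is $t^-\in[t^++\delta,t^++\delta+\nu]$ with $Y(t^-)\ge\ell_1/2$. In the window we have $y(t)\ge1-\psi(t-t^+)\ge-w\ee^{-b(t-t^+)}$. Using $G\ee^{-\mu\delta}\ge1$ and $\mu\nu z(t^+)\le\ell_1/8$, we get
\[
Gz(t^-)\ge G\ee^{-\mu(\delta+\nu)}z(t^+)-\frac{Gw}{b}\ge(1-\mu\nu)z(t^+)-\frac{\ell_1}{8}\ge z(t^+)-\frac{\ell_1}{4}.
\]
Add the loss $(t^-,t^-+\sigma^*]$ to $a$. The result is admissible, and by causality the trajectory on $[0,t^-]$ is unchanged. Hence~\eqref{eq:jump} gives $z(t^-+\sigma^*)\ge z(t^+)+\ell_1/8$.

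Starting from $a\equiv1$ and $z(0)=0$, we obtain for each $k$ an admissible $a$ with $z(t_k^+)\ge k\ell_1/8$. This contradicts $|z|\le(w+2)/\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Let $z$ and $X$ be as in Step~1 above. On a loss $(t^-,t^+]$ with factor $\gamma$ we have
\[
S\eta(t)+\gamma\Gamma u(t)=(1-\gamma)S\ee^{Q(t-t^-)}\eta(t^-)+\int_{t^-}^tS\ee^{Q(t-\sigma)}Py(\sigma)\dd\sigma .
\]
By~\eqref{eq:eta} this has norm at most $\kappa\tilde z(t)$, where $\tilde z(t):=z(t)-(1-\ve)\ee^{-\mu(t-t^-)}z(t^-)$. Moreover, $\dot{\tilde z}=\|y\|-\mu\tilde z$ and $\tilde z(t^-)=\ve z(t^-)$. The comparison in Step~1, with $\tilde z$ in place of $z$, now yields~\eqref{eq:loss} with $G_\ve\ge1$ in place of $G$. Step~2 applies with the same replacement. During losses, $\|u\|\le\|\Gamma^{-1}\|\kappa z^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}

\begin{proof}
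Let $m=1$. The constants $C_1,\dots,C_4$ below depend only on $r,\bar\rho,\kappa,\mu$, and not on $C$. Condition~\eqref{eq:short} implies $\Delta\ge C/\lambda$. By taking $C$ large, we may therefore assume that $\lambda_1:=\lambda-1/\Delta$ satisfies
\[
\lambda_1\ge\lambda/2,\qquad d(\lambda_1)\ge d(\lambda)/2,\qquad\text{and that}\quad \Delta\ge4,
\]
with $d$ from~\eqref{eq:d}. We also fix
\[
\phi_1:=\dot\phi+\mu\phi,\qquad Z_0:=\frac{d(\lambda)}{4\lambda},\qquad c_E:=\mu\ee^{-4\lambda-2\mu},\qquad \zeta_0:=\frac{c_EZ_0}{2\|\phi_1\|_1}.
\]
The proof has six steps.

\medskip\noindent\emph{Step 1.} We construct the system. Let $l$ be the least positive integer with
\begin{equation}\label{eq:l}
\frac{2\kappa}{\mu}(w+1)\ee^{-l}\le\frac{\ve\lambda\zeta_0}{4}.
\end{equation}
Take $h_0$ and $h$ from Lemma~\ref{lem:bump} with $L:=\delta+1$ and $H:=L+\Delta$. For $t\ge0$ put
\[
\theta:=\frac{\kappa}{\lambda\Delta(1+\lambda+\mu)C_\phi},\qquad g(t):=\ee^{-\mu t}\big(d(\lambda_1)+\theta h(t)\big),\qquad V:=\lambda_1g-\dot g .
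\]
The term $\theta h$ is the echo. It vanishes on $[0,L]$, so that $g(0)=d(\lambda_1)$. We have
\begin{equation}\label{eq:V}
\ee^{\mu t}V(t)=(\lambda_1+\mu)d(\lambda_1)+\theta\big((\lambda_1+\mu)h(t)-\dot h(t)\big).
\end{equation}
Since $d(x)/x^r$ is non-decreasing for $x>0$, we get $d(\lambda_1)\le(\lambda_1/\lambda)d(\lambda)$. Hence the first summand in~\eqref{eq:V} lies between $0$ and $\kappa-\kappa/(\lambda\Delta)$. By Lemma~\ref{lem:bump}, the moduli of the Fourier coefficients of the second summand add up to at most $\kappa/(\lambda\Delta)\le\kappa$. Those with $|j|>Hl$ add up to at most $\kappa\ee^{-l}$.

We discard the latter and apply Lemma~\ref{lem:real} with $\zeta=\kappa\ee^{-l}/\mu$. This gives $Q,P,S$ as in~\eqref{eq:class}, with at most $4(Hl+1)$ internal states, such that
\begin{equation}\label{eq:approx}
\|S\ee^{Q\cdot}P-V\|_1\le2\kappa\ee^{-l}/\mu .
\end{equation}
With $R_i=\rho_i^*$ and $\Gamma=1$ the system belongs to $\Sigma$. By~\eqref{eq:short} we have $H\le(2+\lambda/\mu)\Delta$. Together with~\eqref{eq:l} and $w\ge1$, this bounds the number of internal states by $C_1\Delta\ln(2w/\ve)$.

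\medskip\noindent\emph{Step 2.} We identify the unstable mode. Suppose that a strategy achieves~\eqref{eq:W} in all $\ve$-scenarios. By truncation, $|y|\le w+1$ at all times. Let $\gamma(t)$ be $\gamma_k$ in the $k$-th loss and $1$ in the windows. Since $\eta(0)=0$, it follows from~\eqref{eq:l} and~\eqref{eq:approx} that
\[
d(\partial)y=V*y+\gamma u+f,\qquad |f|\le\ve\lambda\zeta_0/4 .
\]
Define the polynomial $q$ of degree $r-1$ and the signal $\xi$ by
\[
d(x)=d(\lambda_1)+(x-\lambda_1)q(x),\qquad \xi:=q(\partial)y+g*y .
\]
We have $(\partial-\lambda_1)q(\partial)y=d(\partial)y-d(\lambda_1)y$ and $(\partial-\lambda_1)(g*y)=d(\lambda_1)y-V*y$. Hence
\begin{equation}\label{eq:xi}
\dot\xi=\lambda_1\xi+\gamma u+f .
\end{equation}
Let $F:=q(\partial)\phi+\phi*g$. The coefficients of $q$ are polynomials in $\lambda_1\in[\lambda/2,\lambda]$, and $0\le g(t)\le(d(\lambda)+\kappa)\ee^{-\mu t}$. So $\|F\|_1\le C_2$. Integration by parts gives
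\begin{equation}\label{eq:Fy}
(\phi*\xi)(t)=(F*y)(t)\qquad(t\ge1).
\end{equation}
The remaining steps estimate
\[
Z:=\sup\big\{|\xi(t)|\ \big|\ \text{all $\ve$-scenarios, $t$ settled}\big\}.
\]

\noindent\emph{Step 3.} We show that $Z\ge Z_0$. In the scenario without losses, $y(t)\ge\frac12$ for $t\ge\delta$, and $(F*y)(t)\le Z$ for $t\ge\delta+1$ by~\eqref{eq:Fy}. As $F$ is integrable and $y$ is bounded,
\[
\frac1T\int_0^T(F*y)(t)\dd t-\Big(\int F\Big)\frac1T\int_0^Ty(t)\dd t\to0\qquad(T\to\infty).
\]
Since $d(0)\le0$, we have
\[
\int F=q(0)+\int g\ge q(0)=\frac{d(\lambda_1)-d(0)}{\lambda_1}\ge\frac{d(\lambda)}{2\lambda}.
\]
Therefore $Z\ge\frac12\int F\ge Z_0$.

\medskip\noindent\emph{Step 4.} We eliminate the input and show that $Z<\infty$. Fix a scenario and a settled time $t_0$. Let scenario~0 be its truncation at $t_0$. Scenarios~1 and~2 are obtained from scenario~0 by adding the loss $(t_0,t_0+\Delta]$, with factors $1$ and $1-\ve$ respectively. Denote the corresponding signals by $y_i$ and $\xi_i$, $i=0,1,2$. On $[0,t_0]$ they agree with the signals $y$ and $\xi$ of the fixed scenario. Put
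\[
\bar y:=\frac{y_2-(1-\ve)y_1}{\ve},\qquad \bar\xi:=\frac{\xi_2-(1-\ve)\xi_1}{\ve}.
\]
By causality, scenarios~1 and~2 have the same input on $[t_0,t_0+\Delta]$. This input cancels when we combine their equations~\eqref{eq:xi}, which leaves $|\dot{\bar\xi}-\lambda_1\bar\xi|\le\lambda\zeta_0/2\le\lambda_1\zeta_0$. As $\bar\xi(t_0)=\xi(t_0)$, we obtain
\begin{equation}\label{eq:growth}
\big|\ee^{-\lambda_1(t-t_0)}\bar\xi(t)-\xi(t_0)\big|\le\zeta_0\qquad(t_0\le t\le t_0+\Delta).
\end{equation}
With~\eqref{eq:Fy} it follows that
\[
|\xi(t_0)|-\zeta_0\le|(\phi*\bar\xi)(t_0+1)|=|(F*\bar y)(t_0+1)|\le2C_2(w+1)/\ve .
\]
Thus $Z$ is finite.

\medskip\noindent\emph{Step 5.} We use the echo to bound a filtered output at all times. Let
\[
h_1(t):=\ee^{-\mu t}\dot h(t+L)\ \ (t\ge0),\qquad B:=\phi*h_1,\qquad F_0:=q(\partial)\phi_1+d(\lambda_1)\phi .
\]
We have $\phi_1*g=g(0)\phi+\phi*(\dot g+\mu g)$. Moreover, $(\dot g+\mu g)(t)=\theta\ee^{-\mu t}\dot h(t)$ vanishes on $[0,L]$ and equals $\theta\ee^{-\mu L}h_1(t-L)$ afterwards. Since $L\ge1$, integration by parts yields
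\begin{equation}\label{eq:echo}
(\phi_1*\xi)(t+L)=(F_0*y)(t+L)+\theta\ee^{-\mu L}(B*y)(t)\qquad(t\ge0).
\end{equation}

Now take any scenario and any $t\ge0$, and apply~\eqref{eq:echo} to the truncation at $t$. The truncation does not change $(B*y)(t)$, and all times in $[t+\delta,t+L]$ are settled for it. On this interval of length $1$ we thus have $|\xi|\le Z$ and $|y|\le\frac32$. The functions $\phi_1$ and $F_0$ are supported in $[0,1]$, so
\[
\theta\ee^{-\mu L}|(B*y)(t)|\le\|\phi_1\|_1Z+\tfrac32\|F_0\|_1 .
\]
Inserting $\theta$ and $L$, and using $Z\ge Z_0$, we arrive at
\begin{equation}\label{eq:By}
|(B*y)(t)|\le C_3\,\Delta\,\ee^{\mu\delta}Z\qquad\text{for all scenarios and all }t\ge0 .
\end{equation}

\noindent\emph{Step 6.} We compare~\eqref{eq:growth} with~\eqref{eq:By}. In the setting of Step~4, put $\tilde y:=\bar y-y_0$, $\tilde\xi:=\bar\xi-\xi_0$ and $T:=t_0+\Delta$. Both $\tilde y$ and $\tilde\xi$ vanish up to time $t_0>0$, so $\phi*\tilde\xi=F*\tilde y$ holds on all of $\R$. The coefficients of $y_0,y_1,y_2$ in $\tilde y$ have moduli with sum $2/\ve$. Convolving with $B$ and using~\eqref{eq:By}, we get
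\begin{equation}\label{eq:upper}
\big|(B*\phi*\tilde\xi)(T)\big|=\big|(F*B*\tilde y)(T)\big|\le\frac{2C_2C_3}{\ve}\,\Delta\,\ee^{\mu\delta}Z .
\end{equation}

The left-hand side involves $B*\phi$ only on $[0,\Delta]$. There $h(t+L)=h_0(t)$, so $B*\phi$ coincides with
\[
E:=\phi*\phi*\big(\ee^{-\mu\cdot}\dot h_0\big)=\phi_1*\phi*\big(\ee^{-\mu\cdot}h_0\big).
\]
This function is supported in $[0,4]\subseteq[0,\Delta]$. It satisfies $\|E\|_1\le\|\phi_1\|_1$ and
\[
\int E(\sigma)\ee^{-\lambda_1\sigma}\dd\sigma=(\lambda_1+\mu)\Big(\int\phi(\sigma)\ee^{-\lambda_1\sigma}\dd\sigma\Big)^2\int h_0(\sigma)\ee^{-(\lambda_1+\mu)\sigma}\dd\sigma\ge c_E .
\]
In scenario~0 all times $t\ge t_0$ are settled, so $|\xi_0|\le Z$ on $[t_0,T]$. Together with~\eqref{eq:growth}, this gives
\begin{equation}\label{eq:lower}
\big|(E*\tilde\xi)(T)\big|\ge\ee^{\lambda_1\Delta}\big(c_E|\xi(t_0)|-\|\phi_1\|_1\zeta_0\big)-\|\phi_1\|_1Z .
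\end{equation}
Here $\|\phi_1\|_1\zeta_0=c_EZ_0/2\le c_EZ/2$ and $\lambda_1\Delta=\lambda\Delta-1$.

We combine~\eqref{eq:upper} and~\eqref{eq:lower}, take the supremum over all scenarios and settled times $t_0$, and divide by $Z\in(0,\infty)$. The result is
\[
\frac{c_E}{2}\,\ee^{\lambda\Delta-1}\le\|\phi_1\|_1+\frac{2C_2C_3}{\ve}\,\Delta\,\ee^{\mu\delta}.
\]
Since $\Delta\ee^{\mu\delta}/\ve\ge1$, it follows that $\lambda\Delta\le\mu\delta+\ln(\Delta/\ve)+C_4$. For $C>\max\{C_1,C_4\}$ this contradicts~\eqref{eq:short}, and the bound on the number of internal states holds by Step~1.
\end{proof}

\end{document}
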